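# Fixed-point iterations for multibody dynamics with small friction: a counterexample, and a short proof under a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulse–velocity time-stepping methods for rigid bodies with friction solve one linear complementarity problem per step. Anitescu and Hart stated that, if the frictionless configuration can be disassembled and friction is small enough, then two mappings defined by convex quadratic programs are contractions and the velocity solution is unique. We show that this statement is false: their hexagonal pyramid, once set spinning, has two velocity solutions for every small positive friction coefficient. We then give a short proof of the same conclusions in the same model (polyhedral friction cones, nonnegative gaps), with a rank condition in place of disassembly. Below a friction threshold that depends only on the configuration, this condition is necessary and sufficient for contraction to hold for all loads and gaps. Under disassembly alone, and for small friction, every velocity solution differs from the frictionless one by at most a constant times the largest friction coefficient.

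**Subject Index** 70E55, 74M10, 74M15, 90C31, 90C33

## 1. Introduction

Rigid bodies with contact and friction are often simulated with the time-stepping schemes of [3, 12]. The linear complementarity problem (LCP) of one step can have a nonconvex solution set, so it is attractive to replace it by a sequence of convex problems. Anitescu and Hart [2] introduced two iterations of this kind. Their main result (Theorem 5, together with Corollary 3 and Theorem 6) asserts contraction and uniqueness of the velocity at small friction, provided that the frictionless friction cone is pointed.

**That result is false, so it cannot be proved at full strength.** Section 3 gives a counterexample and locates the faulty step.

In this work we recover all of its conclusions under a different hypothesis: friction must not raise the rank of the active contact constraints. For small friction, this is the weakest hypothesis that gives contraction for all loads and all nonnegative gaps (Theorem 2). The proof follows the solution of a quadratic program along a segment and then bounds one singular value. It needs no constraint qualification, no sensitivity theory for nonlinear programs and no compactness argument. The friction threshold is explicit and independent of the load. Section 5 treats the original hypothesis. No result of [2] is assumed.

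Several ingredients are known. Indeterminate support forces are a familiar source of indeterminate motion, both for sliding bodies [8] and for redundant joints with friction [5]. Explicit friction bounds for well-posedness of sliding problems at the acceleration level appear in [4]. Proving a Lipschitz bound one active set at a time is an idea of Hager [6], and Lemma 2 is a version of it. Our hypothesis is an adaptation of the constant rank condition of parametric programming; see Ralph and Dempe [9]. The two mappings, the statement of Lemma 1 and the final composition of Lipschitz bounds come from [2]. Related iterations for circular cones are studied in [1, 11].

## 2. The linear complementarity problem of one time step

### 2.1. Model constraints

*Joint constraints.* Generalized velocities are vectors in $\mathbb R^N$. The linearized joints confine them to a subspace $V$. The joint impulses fill its Euclidean orthogonal complement $V^\perp$.

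*Contact and frictional constraints.* Contact $j\in\{1,\dots,s\}$ has a normal $n_j$, a gap $\Delta_j\ge0$, a friction coefficient $\mu_j\ge0$, and a finite nonempty set $D_j=-D_j$ of tangent directions. Its slip speed and its directions of maximal dissipation are

$$\Lambda_j(v)=\max_{d\in D_j}d^Tv\ge0,\qquad D_j(v)=\{d\in D_j:\ d^Tv=-\Lambda_j(v)\}.$$

*Notations.* The mass matrix $M$ is symmetric positive definite, and $\|v\|_M=(v^TMv)^{1/2}$. Unmarked vector norms are Euclidean. The *configuration* consists of $M$, $V$, the $n_j$ and the $D_j$. The *load* is $q=-Mv^{\rm old}-hk$, where $h$ is the time step and $k$ is the external force. We write $\tilde\mu=\operatorname{diag}(\mu_j)$ and $\bar\mu=\max_j\mu_j$.

Fix $K>0$ with $K^2\ge\sum_j\max_{d\in D_j}d^TM^{-1}d$. By the Cauchy–Schwarz inequality, for any choice of $g_j\in D_j$,

$$\|(g_j^Tz)_j\|\le K\|z\|_M,\qquad \|\Lambda(w)-\Lambda(w')\|\le K\|w-w'\|_M. \tag{2.1}$$

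### 2.2. The linear complementarity problem

A vector $v\in V$ is a *velocity solution* if there are $c,\beta,\lambda$ such that, for all $j$ and all $d\in D_j$,

$$\begin{gathered}
Mv+q-\sum_j\Big(c_jn_j+\sum_{d\in D_j}\beta_{jd}\,d\Big)\in V^\perp,\\
0\le n_j^Tv+\Delta_j\ \perp\ c_j\ge0,\\
0\le d^Tv+\lambda_j\ \perp\ \beta_{jd}\ge0,\\
0\le \mu_jc_j-\sum_{d\in D_j}\beta_{jd}\ \perp\ \lambda_j\ge0.
\end{gathered}\tag{2.2}$$

This is problem (2.7–2.8) of [2].

### 2.3. Background

Beyond elementary linear algebra, convexity and the contraction principle, we use two standard facts. First, the Karush–Kuhn–Tucker (KKT) conditions characterize the minimizer of a convex quadratic function under linear constraints. Second, the $r$th largest singular value satisfies Weyl's inequality $|\sigma_r(A)-\sigma_r(A_0)|\le\|A-A_0\|$, with the operator norm on the right [7, §7.3].

Let $f(v)=\frac12v^TMv+q^Tv$. For $\Gamma,\lambda\ge0$, define

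$$\begin{aligned}
P_1(\Gamma)&=\operatorname{argmin}\{f(v):v\in V,\ (n_j+\mu_jd)^Tv\ge-\Delta_j-\Gamma_j\ \ \forall j,\ d\in D_j\},\\
P_2(\lambda)&=\operatorname{argmin}\{f(v):v\in V,\ n_j^Tv\ge-\Delta_j,\ d^Tv\ge-\lambda_j\ \ \forall j,\ d\in D_j\}.
\end{aligned}$$

Both are well defined, because $v=0$ is feasible. The mappings and the ball considered in [2] are

$$\chi_1(w)=P_1(\tilde\mu\Lambda(w)),\qquad \chi_2=P_2\circ\Lambda\circ\chi_1,\qquad S=\{v:\|v\|_M\le R\},\quad R=\|M^{-1/2}q\|.$$

The frictionless cone is *pointed* if the joint gradients are linearly independent and some $p\in V$ has $n_j^Tp>0$ for all $j$. Such a $p$ disassembles the configuration. The main result of [2] reads as follows.

> **Statement (AH).** Fix a configuration with a pointed frictionless cone, a load, and gaps $\Delta\ge0$. There is $\mu^\circ>0$ such that, for $\bar\mu\le\mu^\circ$, both $\chi_1$ and $\chi_2$ map $S$ into itself and are contractions on $S$ with parameter $\frac12$ in the infinity norm. Problem (2.2) then has a unique velocity solution, and both iterations converge to it linearly.

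The following part of the theory needs no hypothesis on the cone or on the size of the friction.

**Lemma 1.** *(i) All values of $P_1$ and $P_2$ lie in $S$.*

*(ii) The velocity solutions are exactly the fixed points of $\chi_1$. Each of them is also a fixed point of $\chi_2$.*

*Proof of Part (i).* Since $0$ is feasible, the minimizer satisfies $(Mv+q)^Tv\le0$. Hence $\|v\|_M^2\le-q^Tv\le R\|v\|_M$. □

*Proof of Part (ii).* For $v\in V$, the KKT conditions for $v=\chi_1(v)$ are

$$\begin{gathered}
Mv+q-\sum_{j,d}\eta_{jd}(n_j+\mu_jd)\in V^\perp,\\
0\le(n_j^Tv+\Delta_j)+\mu_j\big(d^Tv+\Lambda_j(v)\big)\ \perp\ \eta_{jd}\ge0.
\end{gathered}\tag{2.3}$$

Suppose they hold. The second summand in the last line is nonnegative and vanishes for $d\in D_j(v)$. So the first is nonnegative too, and each is complementary to $\eta_{jd}$. Thus $c_j=\sum_d\eta_{jd}$, $\beta_{jd}=\mu_j\eta_{jd}$ and $\lambda=\Lambda(v)$ solve (2.2).

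Conversely, take a solution of (2.2). We have $\lambda_j\ge\Lambda_j(v)$, with equality if some $\beta_{jd}>0$, so we may lower $\lambda$ to $\Lambda(v)$. If $\sum_d\beta_{jd}<\mu_jc_j$, then $\lambda_j=0$ and $d^Tv=0$ on $D_j$. In that case we add a common amount to all $\beta_{jd}$ of this contact until equality holds. This preserves (2.2), because $\sum_{d\in D_j}d=0$.

We can now choose $\eta\ge0$ with $\sum_d\eta_{jd}=c_j$ and $\mu_j\eta_{jd}=\beta_{jd}$, which gives (2.3). Finally, the first three lines of (2.2) are the KKT conditions for $v=P_2(\Lambda(v))$, so $\chi_2(v)=v$. □

## 3. An example of a configuration with two velocity solutions

We take the hexagonal pyramid on a tabletop from [2, §3] and give it a spin. Velocities are pairs (linear, angular) in $V=\mathbb R^6$. Relative to the center of mass, which is at height $H$, the corners of the base are

$$p_j=r_j-He_3,\qquad r_j=\big(\cos\tfrac{j\pi}3,\ \sin\tfrac{j\pi}3,\ 0\big),\qquad j=1,\dots,6.$$

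The contact data are

$$n_j=(e_3,\ p_j\times e_3),\qquad D_j=\{(u,\ p_j\times u):u=\pm e_1,\pm e_2\},\qquad\Delta_j=0,\qquad\mu_j=\mu.$$

Let $M=\operatorname{diag}(1,1,1,I',I',I)$ with $I,I'>0$. The body starts with unit spin about the vertical axis, and gravity supplies a unit impulse during the step. Thus $q=(e_3,-Ie_3)$, independently of $\mu$. The velocity $(e_3,0)$ opens every contact, so the frictionless cone is pointed.

**Theorem 1.** *For this example and every $0<\mu<I$, the vector $(0,\omega e_3)$ is a velocity solution for both*

$$\omega=1-\frac{\mu}{I}\qquad\text{and}\qquad\omega=1-\frac{\sqrt3}{2}\,\frac{\mu}{I}.$$

*Neither $\chi_1$ nor $\chi_2$ is then a contraction on $S$ in any norm. In particular, Statement (AH) is false.*

*Proof.* Let $v=(0,\omega e_3)$ with $\omega>0$, and put $\ell_j=\|r_j\|_\infty$. Then

$$n_j^Tv=0,\qquad (u,\ p_j\times u)^Tv=\omega\,u^T(e_3\times r_j),\qquad\Lambda_j(v)=\omega\ell_j.$$

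Fix $i\in\{1,3\}$ and choose $u\in\{\pm e_1,\pm e_2\}$ with $u^T(e_3\times r_i)=-\ell_i$. We let the opposite corners $i$ and $i+3$ carry all the weight. Set $c_i=c_{i+3}=\frac12$. Set $\beta=\mu/2$ for the direction $u$ at corner $i$ and for the direction $-u$ at corner $i+3$. Let all other impulses vanish, and let $\lambda=\Lambda(v)$.

Since $r_{i+3}=-r_i$, both chosen directions satisfy $d^Tv+\lambda_j=0$. Hence the three complementarity conditions in (2.2) hold. The total contact impulse is

$$(e_3,0)+\big(0,\ \tfrac\mu2(p_i-p_{i+3})\times u\big)=(e_3,\ \mu\,r_i\times u)=(e_3,\ -\mu\ell_ie_3).$$

It equals $Mv+q=(e_3,\ I(\omega-1)e_3)$ when $\omega=1-\mu\ell_i/I$, which is positive. As $\ell_3=1$ and $\ell_1=\sqrt3/2$, we obtain the two solutions. By Lemma 1, both lie in $S$ and are fixed by $\chi_1$ and $\chi_2$. □

The polyhedral approximation is not the cause. For a base with corners $(\pm1,0,0)$ and $(0,\pm2,0)$, and $0<\mu<I/2$, the same computation gives the spins $1-\mu/I$ and $1-2\mu/I$. There each friction impulse exactly opposes the slip, so both solutions also obey Coulomb's law with circular cones.

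The faulty step in [2] is its Theorem 3, which gives $P_1$ a Lipschitz constant that is uniform in the friction coefficients. It rests on a reading of Robinson [10] according to which strong convexity and the Mangasarian–Fromovitz constraint qualification make the minimizer locally Lipschitz in all parameters. These assumptions do not give a Lipschitz bound between two perturbed problems. For instance, minimize $x^2+(y+1)^2$ subject to $y+\mu x\ge0$ and $y-\mu x\ge-\gamma$. For $0<\mu\le1$ and $0\le\gamma\le\mu^2$, the minimizer is $(\gamma/(2\mu),-\gamma/2)$. Its slope in $\gamma$ is unbounded as $\mu\to0$, where the rank of the constraints drops.

## 4. The convex relaxation under a rank condition

### 4.1. Contact modes

A *mode* is a pair $(J,v)$, where $J$ is a set of contacts and $v\in V$. Its *rows* are the vectors $n_j+\mu_jd$ with $j\in J$ and $d\in D_j(v)$. Let $E$ be the subspace on which the rows of each contact agree:

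$$E=\{z\in V:\ \mu_jd^Tz=\mu_jd'^Tz\ \text{ for all } j\in J,\ d,d'\in D_j(v)\}.$$

Define linear maps $A_0,A:E\to\mathbb R^J$ by

$$A_0z=(n_j^Tz)_{j\in J},\qquad Az=\big((n_j+\mu_jg_j)^Tz\big)_{j\in J},$$

where the choice of $g_j\in D_j(v)$ does not matter.

**Definition.** The mode is *regular* if $\operatorname{rank}A\le\operatorname{rank}A_0$. It is *admissible* if $n_j^Tv<\mu_j\Lambda_j(v)$ for all $j\in J$.

The *mode of $P_1(\Gamma)$* consists of $v=P_1(\Gamma)$ and

$$J=\{j:\ n_j^Tv-\mu_j\Lambda_j(v)=-\Delta_j-\Gamma_j\}.$$

Its rows are exactly the active constraint vectors of the program defining $P_1(\Gamma)$. It is admissible whenever all components of $\Gamma$ are positive.

The space $E$ is determined by $J$, the sets $D_j(v)$, and the set of indices with $\mu_j=0$. So only finitely many maps $A_0$ occur, over all modes and all friction coefficients. Equip each $E$ with $\|\cdot\|_M$, and let $\sigma>0$ be a lower bound for all nonzero singular values of these maps. This number depends only on the configuration.

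### 4.2. Lipschitz continuity

We begin with a mean value inequality for quadratic programs.

**Lemma 2.** *Given finitely many vectors $a_i$, let $v(b)$ minimize $f$ over $\{v\in V:a_i^Tv\ge b_i\ \forall i\}$. Assume that this set is nonempty for $b$ and for $b'$. Then there is a point of the segment $[b,b']$ whose minimizer has an active set $B$ with the following property. The system*

$$z\in V,\qquad a_i^Tz=b_i'-b_i\quad(i\in B)\tag{4.4}$$

*is solvable, and its solution $z$ of least $M$-norm satisfies $\|v(b')-v(b)\|_M\le\|z\|_M$.*

*In particular, $v(\cdot)$ is Lipschitz on its domain, with a constant that depends only on $M$, $V$ and the $a_i$.*

*Proof.* For $t\in[0,1]$, put $b^t=b+t(b'-b)$ and $v^t=v(b^t)$; these programs are feasible by convexity. For each set $B$ that is the active set of some $v^t$, let $T_B$ consist of those $t\in[0,1]$ for which there are $v\in V$ and $\eta\ge0$ with

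$$a_i^Tv\ge b_i^t\ \ \forall i,\qquad a_i^Tv=b_i^t\ \ (i\in B),\qquad Mv+q-\sum_{i\in B}\eta_ia_i\in V^\perp.\tag{4.5}$$

These are KKT conditions, so they force $v=v^t$, and the sets $T_B$ cover $[0,1]$. They are also linear in $(t,v,\eta)$. Hence $T_B$ is the projection of a polyhedron, and so a closed interval.

The endpoints of these intervals cut $[0,1]$ into finitely many pieces, each contained in some $T_B$. By the triangle inequality, on some piece $[t,t']\subseteq T_B$ the quotient $z=(v^{t'}-v^t)/(t'-t)$ satisfies $\|z\|_M\ge\|v^1-v^0\|_M$.

Subtracting (4.5) at $t$ from (4.5) at $t'$ shows that $z$ solves (4.4) and that $Mz\in V^\perp+\operatorname{span}\{a_i:i\in B\}$. Thus $z$ is $M$-orthogonal to every solution of the homogeneous system, and is the solution of least norm.

For the last assertion, note that this solution is linear in the right-hand side and that there are finitely many sets $B$. □

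**Lemma 3.** *Let $K\bar\mu<\sigma$ and $\Gamma,\Gamma'\ge0$. If the mode of $P_1$ is regular at every point of the segment $[\Gamma,\Gamma']$, then*

$$\|P_1(\Gamma)-P_1(\Gamma')\|_M\le\frac{\|\Gamma-\Gamma'\|}{\sigma-K\bar\mu}.\tag{4.6}$$

*Proof.* Apply Lemma 2 to $P_1$. All rows of one contact have the same right-hand side. So, for one of the modes along the segment, system (4.4) reads

$$z\in E,\qquad Az=(\Gamma_j-\Gamma'_j)_{j\in J}.$$

Let $r=\operatorname{rank}A$. If $r=0$, the least-norm solution is $0$. Otherwise its norm is at most $\|\Gamma-\Gamma'\|/\sigma_r(A)$. Regularity gives $\sigma_r(A_0)\ge\sigma$, and (2.1) gives $\|A-A_0\|\le K\bar\mu$. By Weyl's inequality, $\sigma_r(A)\ge\sigma-K\bar\mu$. □

### 4.3. Contraction property

By Lemma 2, $P_2$ has a Lipschitz constant $L_2$, from $\|\cdot\|$ to $\|\cdot\|_M$, that depends only on the configuration. With $\operatorname{cond}M$ the spectral condition number of $M$, set

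$$\kappa=(N\operatorname{cond}M)^{1/2},\qquad\mu^\circ=\frac{\sigma}{K\big(1+2\kappa\max\{1,KL_2\}\big)}.$$

The corrected form of Statement (AH) is the following.

**Theorem 2.** *Fix a configuration and friction coefficients with $\bar\mu\le\mu^\circ$. The following are equivalent.*

*(a) Every admissible mode is regular.*

*(b) For every load and all gaps $\Delta\ge0$, both $\chi_1$ and $\chi_2$ are contractions on $\mathbb R^N$ with parameter $\frac12$ in the infinity norm.*

*(c) For every load and all gaps $\Delta\ge0$, $\chi_1$ is a contraction on $S$ in some norm.*

*When they hold, (2.2) has a unique velocity solution $v^*$. From any starting point $w$, the iterates of either mapping lie in $S$, and the $m$th iterate is within $2^{-m}\|w-v^*\|_\infty$ of $v^*$ in the infinity norm.*

*Proof that (a) implies (b).* For $\Gamma,\Gamma'$ with positive components, all modes along the segment are admissible, so (4.6) holds. It extends to $\Gamma,\Gamma'\ge0$, because $P_1$ is continuous by Lemma 2. By (2.1), $\chi_1$ and $\chi_2$ therefore have Lipschitz constants

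$$\rho=\frac{K\bar\mu}{\sigma-K\bar\mu}\qquad\text{and}\qquad KL_2\,\rho$$

in the $M$-norm. Passing to the infinity norm multiplies them by at most $\kappa$. For $\bar\mu\le\mu^\circ$, both products are at most $\frac12$. □

The final assertions follow from (b), Lemma 1 and the contraction principle. Clearly (b) implies (c). It remains to show that the hypothesis (a) cannot be weakened.

*Proof that (c) implies (a).* Let $(J,v)$ be admissible and not regular, with rows $a_{jd}$. We construct a load and gaps for which $\chi_1$ translates a segment.

Since $\dim\ker A_0>\dim\ker A$, some nonzero $z\in\ker A_0$ is $M$-orthogonal to $\ker A$. The space $\ker A$ consists of the vectors of $V$ annihilated by all the rows. Hence $Mz-\sum\zeta_{jd}a_{jd}\in V^\perp$ for some real numbers $\zeta_{jd}$.

By admissibility, we can choose $\theta\in(0,1]$ such that

$$\Delta_j:=(1-\theta)\mu_j\Lambda_j(v)-n_j^Tv\ge0\qquad(j\in J).$$

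For $j\notin J$, take $\Delta_j>|\mu_j\Lambda_j(v)-n_j^Tv|$. Put

$$q=-Mv+\sum a_{jd},\qquad w_t=\theta v+tz,\qquad v_t=v+tz.$$

We claim that $\chi_1(w_t)=v_t$ for small $|t|$. Let $j\in J$ and $d\in D_j(v)$. Since $z\in E$ and $\theta>0$, for small $|t|$ we have

$$\mu_j\Lambda_j(v_t)=-\mu_jd^Tv_t,\qquad\mu_j\Lambda_j(w_t)=-\mu_jd^Tw_t.$$

By the first identity, no constraint of contact $j$ has less slack at $v_t$ than the one with row $a_{jd}$. By the second identity and $n_j^Tz=0$, that slack is

$$a_{jd}^Tv_t+\Delta_j+\mu_j\Lambda_j(w_t)=n_j^Tv+(1-\theta)\mu_jd^Tv+\Delta_j=0.$$

The contacts outside $J$ remain inactive. So $v_t$ satisfies the KKT conditions with the positive multipliers $1+t\zeta_{jd}$, which proves the claim.

Finally, $J$ is nonempty, and $a_{jd}^Tv<0$ by admissibility. Thus $\|v\|_M^2<-q^Tv\le R\|v\|_M$, so $\|v\|_M<R$ and $w_t\in S$ for small $|t|$. Since $\chi_1(w_t)-\chi_1(w_0)=w_t-w_0$, statement (c) fails. □

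If the irregular mode also has $n_j^Tv\le0$ on $J$, we may take $\theta=1$. The construction then yields a whole segment of velocity solutions.

**Corollary 1.** *Condition (a), and hence every conclusion of Theorem 2 for $\bar\mu\le\mu^\circ$, holds in each of the following cases.*

*(i) The normals are linearly independent modulo $V^\perp+\operatorname{span}\bigcup_jD_j$.*

*(ii) The tuple $(n_1,\dots,n_s)$ lies outside the zero set of a certain nonzero polynomial, which depends only on $V$ and the $D_j$.*

*(iii) The system is one planar body that touches a flat floor at finitely many points, with a common friction coefficient.*

*Proof.* A mode is regular whenever $A_0$ has full rank. In case (i), any prescribed values of the $n_j^Tz$ are attained by some $z\in V$ orthogonal to all tangent directions. Such a $z$ lies in every $E$, so every $A_0$ is onto.

For (ii), the finitely many pairs $(J,E)$ do not depend on the normals. For each pair with $J\neq\emptyset$ and $E\ne\{0\}$, a maximal minor of $A_0$ is a nonzero polynomial in the normals. Take the product of these minors.

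In case (iii), $V=\mathbb R^3$, $n_j=(0,1,x_j)$ and $D_j=\{\pm(1,0,H)\}$. Then $e_2\in E$, and $Az-A_0z$ is always a multiple of $(1,\dots,1)=A_0e_2$. So the range of $A$ lies in that of $A_0$. □

In case (iii) with three or more contact points, the normals are dependent. Theorem 2 therefore keeps a feature sought in [2]: it does not require the normal impulses to be unique.

## 5. Fixed-point iterations for a pointed friction cone

We now fix the load and the gaps $\Delta\ge0$. Let $F(q,\Delta)$ be the minimizer of $f$ over $\{v\in V:n_j^Tv\ge-\Delta_j\ \forall j\}$, and let $v^0=F(q,\Delta)$ be the frictionless velocity. Pointedness limits how far apart the velocity solutions can be.

**Theorem 3.** *Let $p\in V$ satisfy $n_j^Tp\ge1$ for all $j$, and assume that $2K\bar\mu\|p\|_M\le1$. If $\Gamma\ge0$ and $\|\Gamma\|\le KR\bar\mu$, then*

$$\|P_1(\Gamma)-v^0\|_M\le\big(4\|p\|_M+2/\sigma\big)KR\,\bar\mu.$$

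*In particular, every point of $\chi_1(S)$, and so every velocity solution, is within this distance of $v^0$.*

*Proof.* Let $v=P_1(\Gamma)$ have multipliers $\eta_{jd}$, and put $\tau=\sum\eta_{jd}\mu_jd$. We have $(n_j+\mu_jd)^Tp\ge\frac12$. Multiplying the stationarity condition by $p$ therefore gives

$$\tfrac12\sum\eta_{jd}\le p^T(Mv+q)\le2R\|p\|_M.$$

Hence $\|M^{-1/2}\tau\|\le4\|p\|_MKR\bar\mu$. The KKT conditions for $v$ also show that

$$v=F\big(q-\tau,\ \Delta+\Gamma-\tilde\mu\Lambda(v)\big).\tag{5.7}$$

Now $F(q,\Delta)$ is the $M$-projection of $-M^{-1}q$ onto a convex set, so the change of load moves it by at most $\|M^{-1/2}\tau\|$. For the change of gaps, apply Lemma 2 with the rows $n_j$. The matrix of (4.4) is then a map $A_0$ with $E=V$, so this change contributes at most $\|\Gamma-\tilde\mu\Lambda(v)\|/\sigma\le2KR\bar\mu/\sigma$. □

Theorem 1 shows that the order $\bar\mu$ cannot be improved. The estimate also allows regularity to be checked at a single mode.

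**Corollary 2.** *Assume that the frictionless cone is pointed, and let $J^0=\{j:n_j^Tv^0+\Delta_j=0\}$. Suppose that the map $A_0$ of the mode $(J^0,v^0)$, formed with all $\mu_j>0$, is onto. Then Statement (AH) holds for this load and these gaps.*

*Proof.* Consider the convex set of all $\Gamma\ge0$ with $\|\Gamma\|\le KR\bar\mu$, which contains $\tilde\mu\Lambda(S)$. By Theorem 3, for small $\bar\mu$ the mode $(J,v)$ of every such $P_1(\Gamma)$ has $J\subseteq J^0$ and $D_j(v)\subseteq D_j(v^0)$. Its space $E$ then contains that of $(J^0,v^0)$, so its map $A_0$ is onto and the mode is regular.

By Lemma 3, the Lipschitz constants in the proof of Theorem 2 are valid on $S$. Lemma 1 and the contraction principle complete the proof. □

The velocity is also unique, for all friction coefficients, when $\Lambda(v^0)=0$. Indeed, $v^0$ then solves (2.2) with $\beta=0$ and $\lambda=0$. For any solution $v$, identity (5.7), which uses only the KKT conditions, reads $v=F(q-\tau,\Delta)$. The projection inequality and (2.3) give

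$$\|v-v^0\|_M^2\le\tau^T(v-v^0)=-\sum\eta_{jd}\mu_j\Lambda_j(v)\le0.$$

So the uniqueness claimed in [2] for the pyramid *at rest* is correct.

## 6. Conclusions

A pointed frictionless cone does not ensure contraction or a unique velocity, however small the positive friction coefficient is. For polyhedral cones and friction below an explicit threshold, contraction holds for all loads and nonnegative gaps exactly when friction raises the rank of no admissible mode. The sufficiency of this condition comes down to Lemmas 2 and 3.

Two questions are not settled here. For one fixed load we have sufficient conditions but no characterization. We also do not decide whether, under pointedness alone, the iterations converge to one of the possibly many velocity solutions.
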